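# The Query Complexity of Convex Minimization with Stable, Trace-Bounded Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of minimizing, to accuracy $\epsilon$ over the Euclidean unit ball, a convex function that shares two properties with the softmax smoothing of an $\ell_2$-$\ell_1$ matrix game: its Hessian has trace at most $1/\epsilon$, and it is $(1/\epsilon)$-quasi-self-concordant. Karmarkar, O'Carroll, and Sidford proposed these properties as a second route to solving such games, and anticipated a cost of $\tilde O(\epsilon^{-8/9})$ queries. We show that the optimal exponent for this class is $4/5$. In dimension $\mathrm{poly}(1/\epsilon)$, every randomized algorithm that queries values, gradients, and Hessian-vector products at points of the ball needs $\tilde\Omega(\epsilon^{-4/5})$ queries. A deterministic algorithm using only values and gradients matches this bound. Hence the two properties alone cannot give the rates $\tilde O(\epsilon^{-7/9})$ and $\tilde O(\epsilon^{-2/3})$ known for the games themselves. More generally, we determine the high-dimensional query complexity, up to logarithmic factors, for every Schatten-$p$ bound on the Hessian with $1\le p<\infty$ and every quasi-self-concordance constant.

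## 1 Introduction

This paper is motivated by the $\ell_2$-$\ell_1$ matrix game

$$\min_{x\in\mathbb B^d}\ \max_{y\in\Delta^m}\ y^\top Ax ,$$

where $\mathbb B^d$ is the Euclidean unit ball, $\Delta^m$ is the probability simplex, and the rows of $A$ have Euclidean norm at most one. Finding a maximum-margin linear classifier is a problem of this form.

For twenty years, the best bound on the number of matrix-vector products needed for accuracy $\epsilon$ was $\tilde O(\epsilon^{-1})$ [Nem04, Nes05]. (Tildes hide polylogarithmic factors.) Karmarkar, O'Carroll, and Sidford lowered it to $\tilde O(\epsilon^{-7/9})$ [KOS25], and later to $\tilde O(\epsilon^{-2/3})$ [KOS26]. The last exponent is optimal for deterministic [KS24] and randomized [WF26] algorithms.

These algorithms work with both players and maintain an explicit model of $A$. However, [KOS25, "Alternative approaches"] suggests that a speedup could also come from a general theorem about convex minimization. Up to an additive error of $\mu\ln m$, the minimizing player's objective is

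$$\mathrm{smax}_\mu(x)=\mu\ln\sum_{i=1}^m\exp([Ax]_i/\mu).$$

The second and third derivatives of this function are $\mu^{-1}$ and $\mu^{-2}$ times the corresponding central moments of a random row of $A$. So its Hessian has trace at most $1/\mu$, and changes by at most a constant factor over distance $\mu$.

For $\mu=\tilde\Theta(\epsilon)$, each property separately points to the exponent $2/3$. A quadratic with this trace bound can be minimized with $\tilde O(\epsilon^{-2/3})$ gradients [LZX+23]. A function with this stability can be minimized with $\tilde O(\epsilon^{-2/3})$ linear system solves [CJJ+20]. Nesting the two methods suggests a total of $\tilde O(\epsilon^{-8/9})$, as sketched in [KOS25]. For games, reusing information between subproblems eventually removed the whole cost of nesting. This leads to the following question:

> *How few queries suffice if all we know is that the Hessian is stable and has bounded trace?*

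We prove that the answer is $\tilde\Theta(\epsilon^{-4/5})$. Part of the cost of nesting can be removed, and the rest is inherent.

### 1.1 Our results

We treat all Schatten norms and all values of the parameters. Write $\|\cdot\|$ for the Euclidean norm, $H(x)=\nabla^2f(x)$, and $\|u\|_H^2=u^\top Hu$.

**Definition 1.1 (Function class).** For $p\in[1,\infty)$, $\tau>0$, and $M\ge0$, the class $\mathcal F_p(\tau,M)$ consists of the convex $C^3$ functions $f:\mathbb R^d\to\mathbb R$ such that, for all $x,u,v$,

$$\|H(x)\|_{\mathcal S_p}\le\tau\qquad\text{and}\qquad|\nabla^3f(x)[u,u,v]|\le M\,\|u\|_{H(x)}^2\,\|v\|.$$

The second condition is *$M$-quasi-self-concordance* [Bac10]. For example, $\mathrm{smax}_\mu\in\mathcal F_1(1/\mu,2/\mu)$.

**Definition 1.2 (Oracle and $\epsilon$-solution).** A *query* is a pair $(x,u)\in\mathbb B^d\times\mathbb R^d$, and its answer is $(f(x),\nabla f(x),H(x)u)$. An *$\epsilon$-solution* is a point $x\in\mathbb B^d$ with $f(x)\le\min_{\mathbb B^d}f+\epsilon$.

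For $\mathrm{smax}_\mu$, a query costs $O(1)$ products with $A$ and $A^\top$. Algorithms know $p,\tau,M,\epsilon$ and are charged only for queries. Put $\kappa=\tau/\epsilon$ and

$$Q_p(\kappa,M)=\kappa^{\frac p{2p+1}}+\min\Big\{\kappa^{\frac12},\ (\kappa^pM^2)^{\frac1{2p+3}}\Big\}.$$

Our main result is the following lower bound.

**Theorem 1.3.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $d\ge\kappa^C$. Every randomized algorithm that returns an $\epsilon$-solution of each $f\in\mathcal F_p(\tau,M)$ with probability at least $1/3$ makes at least $c\,Q_p(\kappa,M)/\log\kappa$ queries in the worst case.*

The bound is attained, up to logarithmic factors, without randomness or Hessian-vector products.

**Theorem 1.4.** *For $\kappa\ge2$ and every $d$, a deterministic algorithm computes an $\epsilon$-solution of any $f\in\mathcal F_p(\tau,M)$ from $O(Q_p(\kappa,M)\log^2\kappa)$ values and gradients at points of $\mathbb B^d$.*

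For a trace bound ($p=1$), the two theorems give three regimes.

| Range of $M$ | Complexity up to logarithms | Comparison |
|---|---|---|
| $M\le\kappa^{1/3}$ | $\kappa^{1/3}$ | same as for quadratics |
| $\kappa^{1/3}\le M\le\kappa^{3/4}$ | $\kappa^{1/5}M^{2/5}$ | new intermediate rate |
| $M\ge\kappa^{3/4}$ | $\kappa^{1/2}$ | same as for general smooth convex functions |

The softmax parameters $\kappa=\epsilon^{-2}$ and $M=\epsilon^{-1}$ lie in the middle regime.

**Corollary 1.5.** *In sufficiently large dimension $\mathrm{poly}(1/\epsilon)$, the deterministic and randomized query complexities of $\mathcal F_1(1/\epsilon,1/\epsilon)$ are both $\tilde\Theta(\epsilon^{-4/5})$. The lower bound holds even for functions that are also $1$-Lipschitz on $\mathbb B^d$ and have an $\epsilon^{-2}$-Lipschitz Hessian.*

Since $4/5>7/9$, no method that is correct on this whole class can recover the $\ell_2$-$\ell_1$ rate of [KOS25], let alone that of [KOS26]. This applies to both alternatives raised in [KOS25], cubic regularization and ball acceleration, as long as they use only these properties and this oracle. Our hard functions are not themselves of the form $\mathrm{smax}_\mu$, so the corollary is not a matrix-vector lower bound for games.

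### 1.2 Additional related work

**Spectral decay.** The closest earlier work is that of Liu et al. [LZX+23]. They prove nearly matching bounds for quadratics in terms of eigenvalue decay, which correspond to the first term of $Q_p$. They also give randomized algorithms for functions with Lipschitz Hessians. Our Lemma 3.1 uses the known principle that the unobserved part of a Gaussian matrix remains Gaussian under adaptive queries, as in [BHSW20, WF26].

**Hessian stability.** Carmon et al. [CJJ+20] show that $\tilde\Theta(M^{2/3})$ calls are necessary and sufficient when the oracle minimizes over balls of radius $1/M$. Their lower bound does not charge for implementing that oracle. Our outer loop uses the damped momentum steps of [CHJ+22, CJJS24], and our inner loop uses the BFGS potential of Byrd and Nocedal [BN89]. Limiting the movement of the iterates so that a learned model can be reused is the central idea of [KOS25, KOS26]. We achieve it by a different mechanism, which needs only function values.

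**Lower bound techniques.** We build on the staggered maximum of Nemirovski [Nem94], on local smoothing of maxima [GN15], and on hiding coordinates by a random embedding [WS16].

### 1.3 Directions for future work

We do not settle the complexity of softmax functions themselves under the oracle of Definition 1.2. Theorem 1.4 gives $\tilde O(\epsilon^{-4/5})$ for them, and Theorem 1.3 shows that a smaller exponent must use further structure. We also leave open whether queries far outside the ball help, and what happens in low dimension.

### 1.4 Overview of approach

We take $p=1$ here and ignore logarithmic factors.

**A sequence of locks.** A maximum of $N$ coordinates with staggered offsets reveals one coordinate per query. We replace each coordinate with a *lock*, a convex function whose Hessian has rank at most $k$. A lock decreases linearly along a hidden direction, but finding any point at which it is negative takes $\Omega(k)$ queries. Later locks stay invisible until the current one is opened, so $\Omega(Nk)$ queries are needed.

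A smoothed maximum combines the Hessians of the locks with weights that sum to one. We therefore pay for the trace of only one lock. After rescaling, $M\approx N^{3/2}k$ and $\kappa\approx N^2k^3$, so that $Nk\approx\kappa^{1/5}M^{2/5}$.

**Stability beyond small balls.** The symmetry of $\nabla^3f$ implies that $H+hI$ is stable between any two points whose midpoint Jensen gap is at most about $h/M^2$, even if the points are far apart. Our algorithm keeps an anchor point and learns the Hessian there, at a cost of $\tau/h$ queries. When the Jensen gap between the iterate and the anchor becomes too large, it moves both to their midpoint. This lowers the sum of their values by exactly that gap.

Starting from error $E$, the anchor therefore moves only about $EM^2/h$ times. Halving the error costs about $\sqrt{h/E}+(1+EM^2/h)\,\tau/h$ queries, and optimizing $h$ matches the lower bound.

**Paper organization.** Section 2 fixes notation. Section 3 builds one lock, and Section 4 proves Theorem 1.3. Section 5 gives a subproblem solver, which Section 6 uses to prove Theorem 1.4.

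## 2 Preliminaries

**Notation.** For positive semidefinite matrices, $X\approx_cY$ means $Y/c\preceq X\preceq cY$. We write $\|\cdot\|_2$ for the spectral norm and $t_+=\max\{t,0\}$.

**Basic properties.** Every $f\in\mathcal F_p(\tau,M)$ has $H(x)\preceq\tau I$. Definition 1.1 says that the matrix $\nabla^3f(x)[z]$ lies between $\pm M\|z\|H(x)$. Consequently,

$$|\nabla^3f(x)[u,v,z]|\le M\,\|u\|_{H(x)}\,\|v\|_{H(x)}\,\|z\|.\tag{1}$$

In particular, $H$ is $\tau M$-Lipschitz. For $a,R>0$, the function $x\mapsto af(Rx)$ belongs to $\mathcal F_p(aR^2\tau,RM)$.

**Conventions for lower bounds.** We bound the success probability of deterministic algorithms on a random instance. Averaging over the seed gives the same bound for a randomized algorithm on some fixed instance. We count the output as a final query, which changes the count by one. A lower bound extends to all larger dimensions by adding coordinates on which $f$ does not depend.

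## 3 Warmup: a single lock and quadratics

We first show that an approximate kernel vector of a random matrix is hard to find.

**Lemma 3.1.** *Let $k$ be a positive multiple of $8$. There are a fixed $b\in\mathbb R^{k+1}$ with $\|b\|\le1$ and a random $B\in\mathbb R^{k\times(k+1)}$ with the following properties.*

1. *Always $\|B\|_2\le1$, and there is a vector $\nu$ with $B\nu=0$, $b^\top\nu=1$, and $\|\nu\|\le360k$.*
2. *Suppose an algorithm adaptively requests at most $k/4$ products $B^\top Bu$. With probability at least $7/8$, every requested $u$ satisfies $b^\top u\le\|Bu\|$.*

*Proof.* Let $G\in\mathbb R^{k\times(k+1)}$ have independent standard Gaussian entries, and consider $t=k/4$ adaptive products with $G^\top G$. After orthogonalizing and padding, we may assume that the requests $w_1,\dots,w_t$ are orthonormal. The original requests lie in their span.

Let $V_i=\mathrm{span}(w_1,\dots,w_i)$ and $W_i=GV_i$. After step $i$, reveal $G$ on $V_i$ and $G^\top$ on $W_i$. This determines all answers so far. Conditionally, the compression of $G$ to a map $V_i^\perp\to W_i^\perp$ is standard Gaussian. Indeed, each step exposes one column and then one row of the previous compression, each in a direction determined by earlier information.

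Writing $\Pi$ for orthogonal projection, it follows that

$$\xi=\Pi_{W_i^\perp}Gw_{i+1}\qquad\text{and}\qquad\zeta=\Pi_{V_{i+1}^\perp}G^\top\xi/\|\xi\|$$

are, given the past, independent standard Gaussian vectors of dimension $k-i$. Since $\xi\perp GV_i$, we have $G^\top\xi=\|\xi\|^2w_{i+1}+\|\xi\|\zeta$.

We maintain $y_i\in W_i$ such that $z_i=e_1-G^\top y_i$ is orthogonal to $V_i$. Start from $y_0=0$. With $\alpha=z_i^\top w_{i+1}$, set

$$y_{i+1}=y_i+\frac{\alpha\,\xi}{\|\xi\|^2},\qquad\text{so that}\qquad z_{i+1}=z_i-\alpha w_{i+1}-\frac{\alpha\,\zeta}{\|\xi\|}\in V_{i+1}^\perp .$$

For $i<t$ we have $\mathbb E\|\xi\|^{-2}=1/(k-i-2)\le2/k$. Hence, conditionally on the first $i$ steps,

$$\mathbb E\|z_{i+1}\|^2=\|z_i\|^2+\frac{2\alpha^2}{k-i-2}\le\Big(1+\frac4k\Big)\|z_i\|^2,\qquad\mathbb E\|y_{i+1}\|^2\le\|y_i\|^2+\frac2k\|z_i\|^2 .$$

Thus $\mathbb E\|z_i\|^2\le e$ for all $i\le t$, and $\mathbb E\|y_t\|^2\le e/2$. Except with probability $e/32$, we have $\|y_t\|\le4$, and then

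$$e_1^\top u=y_t^\top Gu\le4\|Gu\|\qquad\text{for all }u\in V_t.\tag{2}$$

Let $\mathcal A$ be the event that $\|G\|_2\le3\sqrt k$ and that a unit kernel vector of $G$ has first coordinate at least $1/(30\sqrt k)$ in absolute value. By the bound $\Pr(\|G\|_2>\sqrt k+\sqrt{k+1}+s)\le e^{-s^2/2}$ [DS01], the first condition fails with probability at most $0.03$. Up to sign, the kernel vector is distributed as $g/\|g\|$ for a standard Gaussian $g\in\mathbb R^{k+1}$. Here $\Pr(|g_1|<0.1)\le0.08$ and $\Pr(\|g\|^2>9k)\le1/8$. So $\Pr(\mathcal A)\ge3/4$.

Take $b=e_1/(12\sqrt k)$ and $B=G/(3\sqrt k)$, with $G$ conditioned on $\mathcal A$. Part 1 follows by rescaling the kernel vector. Inequality (2) reads $b^\top u\le\|Bu\|$, and it fails with conditional probability at most $\frac43\cdot\frac e{32}<\frac18$. ∎

The lemma gives a short proof of the known bound for quadratics.

**Corollary 3.2.** *For sufficiently large $\kappa$ and $d\ge\kappa$, finding an $\epsilon$-solution on $\mathcal F_p(\tau,0)$ with probability $1/3$ takes $\Omega(\kappa^{p/(2p+1)})$ queries.*

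*Proof.* Let $R=360k$ and $f(x)=4\epsilon\big(\frac12\|RBx\|^2-Rb^\top x\big)$. Its Hessian has Schatten-$p$ norm at most $4\epsilon R^2k^{1/p}$, which is at most $\tau$ for some $k=\Theta(\kappa^{p/(2p+1)})$. Each query can be answered with two products with $B^\top B$. With probability at least $7/8$, each of the first $k/8$ query points therefore has $f(x)\ge-2\epsilon$. However, $f(\nu/R)=-4\epsilon$. ∎

## 4 The lower bound

### 4.1 The hard function

Fix an integer $N\ge1$ and a positive multiple $k$ of $8$. Set

$$r=\lceil C_0\ln(Nk)\rceil,\quad R=1080\,rkN^{3/2},\quad D=\lceil10N^2k^2R^2\rceil,\quad d=ND,\quad\lambda=N2^{6-r}.$$

Since $d=O(r^2N^6k^4)$, a large enough absolute constant $C_0$ ensures $r\ge4$ and $\lambda d\le1$. In particular, $\lambda R^2\le1$.

Split the coordinates of $\mathbb R^d$ into $N$ groups of size $D$. Let $U_j\in\mathbb R^{d\times(k+1)}$ be a uniformly random orthonormal frame supported on group $j$. Let $B_j$ be as in Lemma 3.1, with kernel vector $\nu_j$. All of these matrices are independent. Define

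$$g_j(x)=\sqrt{1+\|B_jU_j^\top x\|^2}-b^\top U_j^\top x-2rj .$$

We say that $x$ *opens lock $j$* if $g_j(x)<-2rj$. With $\phi(t)=(1+t/r)_+^r$, put

$$F_j(x)=\min_{s\in\mathbb R}\Big\{s+\sum_{i=1}^j\phi(g_i(x)-s)\Big\}+\frac\lambda2\|x\|^2,\qquad F=F_N .$$

We study $F$ on the ball of radius $R$ and rescale at the end.

**Lemma 4.1.** *The following statements hold.*

1. *If $x$ fails to open some lock, then $F(x)\ge\min_{\|y\|\le R}F(y)+rN$.*
2. *If $x$ does not open lock $j$, and $\|U_i^\top x\|\le1/2$ for all $i>j$, then $F=F_j$ in a neighborhood of $x$.*

*Proof.* The minimizing $s$ is the unique solution of $\sum_i\phi'(g_i-s)=1$. It satisfies $\max_ig_i\le s<\max_ig_i+r$. As $0\le\phi\le\phi'$ on $(-\infty,0]$, we obtain

$$\max_ig_i(x)\le F(x)\le\max_ig_i(x)+r+1+\tfrac\lambda2\|x\|^2 .$$

A point that fails to open some lock thus has $F(x)\ge-2rN$. The point $y=3rN\sum_iU_i\nu_i$ has norm at most $R$ and satisfies $g_i(y)=1-3rN-2ri$. Hence $F(y)\le-3rN$, which proves part 1.

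In part 2, every $i>j$ has $g_i(x)\le2-2ri<g_j(x)-r$. The inequality $g_i<g_j-r$ persists near $x$. There, the minimizing $s$ for $F_j$ is at least $g_j$, so $\phi(g_i-s)=\phi'(g_i-s)=0$ for all $i>j$. The same $s$ is therefore optimal for $F$, with the same value. ∎

### 4.2 Bounding the derivatives

The next lemma shows that neither parameter of $F$ grows with the number of locks.

**Lemma 4.2.** *Every realization of $F$ belongs to $\mathcal F_p(36k^{1/p},13)$ and is $3$-Lipschitz on the ball of radius $R$.*

*Proof.* For $\varphi(z)=\sqrt{1+\|z\|^2}$ and $u\ne0$, direct calculation gives

$$\nabla^2\varphi(z)[u,u]=\|u\|^2\,\frac{1+\|\Pi_{u^\perp}z\|^2}{(1+\|z\|^2)^{3/2}} .$$

This is at most $\|u\|^2$, and its logarithm is $\frac52$-Lipschitz in $z$. So each $g_j$ is convex, $2$-Lipschitz, and $3$-quasi-self-concordant. Its Hessian is at most $I$ and has rank at most $k$.

Let $\bar F=F-\frac\lambda2\|\cdot\|^2$, and let $s(x)$ be the minimizing $s$. Write $\phi_j',\phi_j'',\phi_j'''$ for the derivatives of $\phi$ at $g_j(x)-s(x)$. By the implicit function theorem, $s$ is $C^2$ and $\nabla s=\sum_j\phi''_j\nabla g_j/\sum_j\phi''_j$. The vectors $c_j=\nabla g_j-\nabla s$ thus satisfy $\|c_j\|\le4$ and $\sum_j\phi_j''c_j=0$. It follows that $\bar F$ is $C^3$, with

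$$\nabla\bar F=\sum_j\phi_j'\nabla g_j,\qquad\nabla^2\bar F=\sum_j\big(\phi_j''c_jc_j^\top+\phi_j'\nabla^2g_j\big).\tag{3}$$

This proves convexity. It also proves the Lipschitz bound, since $\sum_j\phi'_j=1$ and $\lambda R\le1$.

Call $j$ *large* if $g_j-s\ge-r/2$, and *small* otherwise. For large $j$, we have $\phi_j'''\le2\phi_j''$ and $\phi_j''\le2\phi_j'$. For small $j$, all three derivatives are at most $2^{3-r}$. Hence $\sum_j\phi_j''\le2+\lambda/8$, and

$$\|\nabla^2F\|_{\mathcal S_p}\le16(2+\lambda/8)+k^{1/p}+\lambda d\le36k^{1/p}.$$

Now fix $u$ and a unit vector $v$. Put $a_j=c_j^\top u$ and $q_j=\nabla^2g_j[u,u]$. When we differentiate (3), the terms containing $\nabla^2s$ cancel because $\sum_j\phi''_ja_j=0$. What remains is

$$\nabla^3F[u,u,v]=\sum_j\Big(\phi_j'''a_j^2\,c_j^\top v+2\phi_j''a_j\nabla^2g_j[u,v]+\phi_j''q_j\,c_j^\top v+\phi_j'\nabla^3g_j[u,u,v]\Big).$$

We have $|\nabla^2g_j[u,v]|\le\sqrt{q_j}$. So for large $j$, the summand is at most

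$$8\phi_j''a_j^2+\phi_j''(a_j^2+q_j)+4\phi_j''q_j+3\phi_j'q_j\le13\,(\phi_j''a_j^2+\phi_j'q_j)$$

in absolute value. For small $j$, it is at most $(64+8+4+3)2^{3-r}\|u\|^2\le13\lambda\|u\|^2/N$. Summing gives $|\nabla^3F[u,u,v]|\le13\,\nabla^2F[u,u]$. ∎

### 4.3 Opening the locks in order

**Lemma 4.3.** *Suppose a deterministic algorithm makes at most $Nk/16$ queries to $F$, all at points of norm at most $R$. The probability that its last query point opens every lock is less than $1/3$.*

*Proof.* We run the algorithm against a simulator that keeps a counter $j$, initially $1$. On a query at $x$, the simulator tests whether $x$ opens lock $j$. If so, it increments $j$ and tests again, and it halts if $j$ reaches $N+1$. Otherwise it answers according to $F_j$.

*The simulation is usually exact.* Let $x_t$ be the $t$-th query point, and let $j_t$ be the counter after its tests. For fixed $t$ and $i$, the event $\{j_t<i\}$, and the value of $x_t$ on this event, are determined by $(U_l,B_l)_{l<i}$. They are therefore independent of $U_i$. By Markov's inequality,

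$$\Pr\big(j_t<i\ \text{ and }\ \|U_i^\top x_t\|>\tfrac12\big)\le4R^2(k+1)/D .$$

The sum over $t$ and $i$ is at most $1/20$. Outside these events, Lemma 4.1 shows that all simulated answers are correct for $F$. If in addition the simulator does not halt, the last query point fails to open some lock.

*The simulator rarely halts.* Call lock $j$ *fast* if one of the first $k/8$ queries tested against it opens it. Condition on all frames and on $B_1,\dots,B_{j-1}$. Until the counter reaches $j$, the simulation does not use $B_j$. While it equals $j$, testing and answering a query $(x,u)$ uses $B_j$ only through the two products

$$B_j^\top B_jU_j^\top x\qquad\text{and}\qquad B_j^\top B_jU_j^\top u .$$

Opening the lock requires $b^\top U_j^\top x>\|B_jU_j^\top x\|$. By Lemma 3.1, lock $j$ is fast with probability at most $1/8$.

With probability at least $3/4$, fewer than $N/2$ locks are fast. Passing a lock that is not fast requires $k/8$ queries answered at that value of the counter. Halting would then take more than $Nk/16$ queries. The probability in the lemma is therefore at most $1/20+1/4<1/3$. ∎

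### 4.4 Putting it all together

*Proof of Theorem 1.3.* Let $f(x)=\frac{2\epsilon}{rN}F(Rx)$. By Lemmas 4.1 and 4.3, an algorithm with at most $Nk/16$ queries finds an $\epsilon$-solution of $f$ with probability less than $1/3$. By Lemma 4.2, there is an absolute constant $C_1$ such that $f\in\mathcal F_p(\tau,M)$ whenever

$$C_1\,rN^2k^{2+1/p}\le\kappa\qquad\text{and}\qquad C_1\,rN^{3/2}k\le M.\tag{4}$$

We take $C_1\ge13\cdot1080$, so that (4) gives $13R\le M$. Then $f$ is also $\epsilon M$-Lipschitz on $\mathbb B^d$.

It remains to choose $N$ and $k$. For a large absolute constant $C_2$, set

$$\Lambda=C_2\ln\kappa,\quad\kappa'=\kappa/\Lambda,\quad M'=\min\{M/\Lambda,\ \kappa'^{3/4}\},\quad T=(\kappa'^pM'^2)^{1/(2p+3)} .$$

Then $T\le\sqrt{\kappa'}$, and $T$ is at least $1/\Lambda$ times the second term of $Q_p(\kappa,M)$. If $T\le\kappa^{p/(2p+1)}$, the theorem follows from Corollary 3.2.

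Otherwise, $k_0=(\kappa'/T^2)^p$ and $N_0=T/k_0$ are both at least $1$, and

$$N_0^2k_0^{2+1/p}=\kappa',\qquad N_0^{3/2}k_0=M' .$$

Take $N=\lfloor N_0\rfloor$ and $k=8\lceil k_0\rceil$. Then $4T\le Nk\le16T\le16\sqrt\kappa$. So $r=O(\log\kappa)$ with a constant independent of $C_2$, and (4) holds once $C_2$ is large. The dimension is polynomial in $\kappa$, and the number of queries needed is $\Omega(T)=\Omega(Q_p(\kappa,M)/\log\kappa)$. ∎

## 5 A subproblem solver with memory

Our algorithm solves many constrained subproblems whose Hessians are all close to one unknown matrix. We solve them by BFGS and carry its positive definite matrix $P$ from one call to the next. Below, $\mathcal K$ is compact and convex, $z\in\mathcal K$, and $\eta=e^{-22}/8$. We do not optimize constants.

**Algorithm 1:** $\mathsf{Solve}(\Psi,\mathcal K,z,\delta)$. While $\max_{y\in\mathcal K}\nabla\Psi(z)^\top(z-y)>\delta$, repeat the following steps. Then return $z$.

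1. Let $s$ minimize $\nabla\Psi(z)^\top s+\frac12\|s\|_P^2$ subject to $z+s\in\mathcal K$. Let $u=\nabla\Psi(z+s)-\nabla\Psi(z)$.
2. Set $P\gets P-\dfrac{Pss^\top P}{s^\top Ps}+\dfrac{uu^\top}{u^\top s}$.
3. If $\Psi(z+\eta s)<\Psi(z)$, set $z\gets z+\eta s$.

The analysis adapts that of [BN89] to constraints. For $S\succ0$, define

$$\psi_S(P)=\mathrm{tr}(S^{-1}P)-\ln\det(S^{-1}P)-d\ \ge\ 0 .$$

**Lemma 5.1.** *Consider consecutive calls to Algorithm 1, starting from $P=P_0$. Suppose there is one matrix $S\succ0$ such that $\nabla^2\Psi\approx_8S$ on $\mathcal K$ in every call. The iterations can be labeled good or bad so that:*

1. *no iteration increases $\Psi(z)-\min_{\mathcal K}\Psi$, and a good one multiplies it by at most $1-\eta/354$;*
2. *at all times, the number of bad iterations is at most the number of good iterations plus $\psi_S(P_0)$.*

*Proof.* Inside the loop $z$ is not optimal, so $s\ne0$. Also $u=\bar Hs$ for an average Hessian $\bar H\approx_8S$. Therefore $u^\top s\ge\|s\|_S^2/8$ and $\|u\|_{S^{-1}}^2\le8u^\top s$. In particular, $P$ stays positive definite. Put

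$$\beta=\|Ps\|_{S^{-1}}^2/\|s\|_P^2,\qquad q=\|s\|_P^2/\|s\|_S^2 .$$

Cauchy–Schwarz gives $q\le\beta$, so $\beta-\ln q\ge\beta/2>0$. The update multiplies $\det P$ by $u^\top s/s^\top Ps$. Hence it changes $\psi_S$ by

$$-\beta+\frac{\|u\|_{S^{-1}}^2}{u^\top s}-\ln\frac{u^\top s}{s^\top Ps}\ \le\ 11-(\beta-\ln q).$$

Call the iteration good if $\beta-\ln q\le22$. A good iteration raises $\psi_S$ by at most $11$, and a bad one lowers it by at least $11$. This proves part 2.

In a good iteration, $\beta\le44$ and $q\ge e^{-22}$. Let $g=\nabla\Psi(z)$ and $\Delta=-g^\top s$. Optimality of $s$ says that $(g+Ps)^\top(y-z-s)\ge0$ for all $y\in\mathcal K$. Taking $y=z$ gives $\Delta\ge\|s\|_P^2$. Taking $y$ to be the minimizer of $\Psi$ and using strong convexity gives

$$\Psi(z)-\min_{\mathcal K}\Psi\le\Delta+(Ps)^\top(y-z)-\tfrac1{16}\|y-z\|_S^2\le\Delta+4\|Ps\|_{S^{-1}}^2\le177\Delta .$$

Finally, $\Psi(z+\eta s)\le\Psi(z)-\eta\Delta+4\eta^2\Delta/q\le\Psi(z)-\eta\Delta/2$. This proves part 1. ∎

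## 6 A matching algorithm

Throughout this section, $f\in\mathcal F_p(\tau,M)$ with $M\ge1$. Let $x^\star$ minimize $f$ on $\mathbb B^d$, and put $f^\star=f(x^\star)$ and $\ell=\ln(2M)$.

### 6.1 Stability from a small Jensen gap

Define the *Jensen gap* $J(a,w)=f(a)+f(w)-2f\big(\frac{a+w}2\big)$.

**Lemma 6.1.** *Let $h>0$ and $a,w\in\mathbb B^d$. If $J(a,w)\le h/(8M^2\ell)$, then $H(w)+hI\approx_2H(a)+hI$.*

*Proof.* Let $v=w-a$, $H_t=H(a+tv)$, and $q(t)=\|v\|_{H_t}^2$. Inequality (1) with $z=u$ gives

$$\Big|\frac{d}{dt}\|u\|_{H_t+hI}^2\Big|\le M\|u\|\,\|u\|_{H_t}\sqrt{q(t)}\le\frac{M\sqrt{q(t)}}{2\sqrt h}\,\|u\|_{H_t+hI}^2 .$$

It thus suffices to show that $\rho=\int_0^1\sqrt q$ satisfies $M\rho/(2\sqrt h)\le\ln2$.

Taylor's formula gives $J(a,w)=\int_0^1\min\{t,1-t\}\,q(t)\,dt$, and quasi-self-concordance gives $|q'|\le2Mq$. Let $s=1/(4M)$. Then $\int_0^s\sqrt q\le e^{1/4}\int_s^{2s}\sqrt q$, and likewise at the other endpoint. By Cauchy–Schwarz,

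$$\rho\le(1+e^{1/4})\int_s^{1-s}\sqrt q\le(1+e^{1/4})\sqrt{2\ell\,J(a,w)}\le\sqrt{11h/(8M^2)} .$$

The claim follows because $\frac12\sqrt{11/8}<\ln2$. ∎

**Lemma 6.2.** *For every $a$, the function $\sqrt{J(a,\cdot)}$ is $\sqrt{\tau/2}$-Lipschitz.*

*Proof.* The function $J(a,\cdot)$ is nonnegative on $\mathbb R^d$ and has Hessian at most $\tau I$. Its gradient therefore has norm at most $\sqrt{2\tau J}$. Taylor's formula then gives $J(a,w+u)\le\big(\sqrt{J(a,w)}+\sqrt{\tau/2}\,\|u\|\big)^2$. ∎

### 6.2 Halving the error

Suppose we have $v\in\mathbb B^d$ with $f(v)-f^\star\le E\le\tau$. Let $T$ be the least positive integer such that

$$T^{2p+1}\ge(\tau/E)^p\qquad\text{and}\qquad T^{2p+3}\ge128M^2\ell\,(\tau/E)^p .$$

If $T^2\ge\tau/E$, accelerated gradient descent [Nes05] reaches error $E/2$ with $O(\sqrt{\tau/E})$ queries in the ball. For the rest of this subsection, assume $T^2<\tau/E$ and set

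$$h=ET^2,\qquad k=(\tau/h)^p,\qquad\theta=\frac h{8M^2\ell},\qquad\sigma=\frac\tau{T^3}.$$

Then $1<\tau/h\le k\le T$ and $128M^2\ell k\le T^3$. These inequalities imply

$$E/T\le\sigma\le\theta/16\qquad\text{and}\qquad kE/\theta\le T/16.\tag{5}$$

The algorithm maintains an iterate $v$, a momentum point $x$, and an anchor $a$, all in $\mathbb B^d$.

**Algorithm 2:** $\mathsf{Halve}(v,E)$. Set $a\gets v$, $x\gets v$, and $P\gets EI$. Repeat the following steps $16T$ times. Then return the best point $v$ seen, including the last one.

1. Define $w(y)=v+(y-v)/T$, the set $\mathcal K=\{y\in\mathbb B^d:\|y-x\|^2\le1/T\}$, and $\Psi(y)=f(w(y))+\frac E2\|y-x\|^2$.
2. Let $z$ minimize $\nabla f(w(x))^\top y$ over $y\in\mathcal K$.
3. If $J(v,w(z))\le\theta/4$, set $z\gets\mathsf{Solve}(\Psi,\mathcal K,z,\frac E{4T})$.
4. With $g=\nabla f(w(z))$, let $(\alpha,x^+)$ be a saddle point of $\max_{\alpha\in[0,1]}\min_{y\in\mathbb B^d}\Gamma(\alpha,y)$, where
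$$\Gamma(\alpha,y)=\frac{\alpha E}{2T}+\min\{\alpha,1-\alpha\}\,J(v,w(z))+\frac\alpha T\,g^\top(y-z)+\frac E2\|y-x\|^2 .$$
Set $v\gets v+\alpha(w(z)-v)$ and $x\gets x^+$.
5. If $J(a,v)>\theta$, *reset*: replace both $a$ and $v$ by $(a+v)/2$, and set $P\gets EI$.

The function $\Gamma$ is continuous, concave in $\alpha$, and convex in $y$, so a saddle point exists. Apart from $\mathsf{Solve}$, an iteration makes $O(1)$ queries. We bound the cost of $\mathsf{Solve}$, and show that it terminates, in Lemma 6.5.

**Lemma 6.3.** *The saddle value in step 4 is at least $E/(4T)$.*

*Proof.* It suffices to find, for each $y\in\mathbb B^d$, some $\alpha$ with $\Gamma(\alpha,y)\ge E/(4T)$. If $y\notin\mathcal K$, take $\alpha=0$. Now let $y\in\mathcal K$.

Suppose $\mathsf{Solve}$ was not called, so that $J(v,w(z))>\theta/4$. We have $\|g-\nabla f(w(x))\|\le\tau T^{-3/2}$ and $\|y-z\|\le2T^{-1/2}$. The choice of $z$ therefore gives $g^\top(y-z)/T\ge-2\sigma$. By (5), $\Gamma(\frac12,y)\ge\theta/8-\sigma\ge E/T$.

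Suppose instead that $\mathsf{Solve}$ was called. Since $\frac12\|y-x\|^2\ge(z-x)^\top(y-z)$, its stopping rule gives

$$\Gamma(1,y)\ge\frac E{2T}+\nabla\Psi(z)^\top(y-z)\ge\frac E{4T}.\qquad∎$$

**Lemma 6.4.** *Algorithm 2 returns an $(E/2)$-solution and performs at most $8E/\theta$ resets.*

*Proof.* Consider the nonnegative potential

$$\Phi=(f(v)-f^\star)+(f(a)-f^\star)+\tfrac E2\|x-x^\star\|^2 ,$$

which is initially at most $4E$. In step 4, write $w=w(z)$ and $v^+=v+\alpha(w-v)$. Convexity gives

$$\tfrac1Tg^\top(x^\star-z)\le f(w(x^\star))-f(w)\le f(v)-f(w)-\tfrac1T(f(v)-f^\star).$$

It also gives

$$\min\{\alpha,1-\alpha\}\,J(v,w)\le(1-\alpha)f(v)+\alpha f(w)-f(v^+),$$

because the right side is concave in $\alpha$ and agrees with the left side at $0$, $\frac12$, and $1$. By strong convexity and Lemma 6.3,

$$\Gamma(\alpha,x^\star)\ge\frac E{4T}+\frac E2\|x^+-x^\star\|^2 .$$

Combining the three inequalities, step 4 changes $\Phi$ by at most

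$$-\frac E{4T}+\frac\alpha T\Big(\frac E2-(f(v)-f^\star)\Big).\tag{6}$$

A reset lowers $\Phi$ by $J(a,v)>\theta$. If every iteration starts with $f(v)-f^\star>E/2$, then (6) forces $\Phi\le0$ at the end, and the last $v$ is optimal. Hence some iterate is an $(E/2)$-solution.

In any case, (6) is at most $E/(4T)$. The total increase of $\Phi$ is therefore at most $4E$, which allows at most $8E/\theta$ resets. ∎

**Lemma 6.5.** *Every call to $\mathsf{Solve}$ terminates, and Algorithm 2 makes $O(T\log(2\tau/E))$ queries.*

*Proof.* Consider a stretch of iterations between resets, during which $a$ is fixed. Let $S$ be obtained from $H(a)$ by replacing each eigenvalue $\lambda_i$ with $\max\{\lambda_i,h\}/T^2$.

Each iteration starts with $J(a,v)\le\theta$. If $\mathsf{Solve}$ is called, Lemma 6.2 and (5) show that every $y\in\mathcal K$ satisfies

$$\sqrt{J(v,w(y))}\le\sqrt\theta/2+\sqrt{2\sigma}\le\sqrt\theta .$$

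Applying Lemma 6.1 twice, we obtain

$$T^2\nabla^2\Psi(y)=H(w(y))+hI\ \approx_2\ H(v)+hI\ \approx_2\ H(a)+hI\ \approx_2\ T^2S .$$

Lemma 5.1 thus applies to all calls in the stretch. Its initial potential satisfies

$$\psi_S(EI)\le\sum_{\lambda_i>h}\ln(\lambda_i/h)\le(\tau/h)^p=k .$$

Next we count the good iterations in one call. By step 2, the call starts with $\Psi(z)-\min_{\mathcal K}\Psi\le\sigma/2+E/(2T)\le\sigma$. Let $\delta=E/(4T)$. While the stopping test fails, there is a $y\in\mathcal K$ with

$$\Psi(z+t(y-z))\le\Psi(z)-t\delta+4\sigma t^2\qquad\text{for all }t\in[0,1].$$

Here we used $\nabla^2\Psi\preceq(2\tau/T^2)I$ and $\|y-z\|^2\le4/T$. Taking $t=\delta/(8\sigma)$ shows that the error is at least $\delta^2/(16\sigma)$. Since $\sigma/\delta=4\tau/h$, a call has $O(\log(2\tau/E))$ good iterations. By Lemma 5.1 it also has finitely many bad ones, so it terminates.

There are at most $16T$ calls and, by Lemma 6.4, at most $1+8E/\theta$ stretches. The total number of inner iterations is therefore at most

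$$O(T\log(2\tau/E))+(1+8E/\theta)\,k=O(T\log(2\tau/E)),$$

using (5) and $k\le T$. Each of them makes $O(1)$ queries. ∎

### 6.3 Putting it all together

*Proof of Theorem 1.4.* If $M\ge\kappa$, then $Q_p\ge\sqrt\kappa$ and accelerated gradient descent suffices. If $M<1$, replacing $M$ by $1$ at most doubles $Q_p$. So assume $1\le M\le\kappa$, which gives $\ell=O(\log\kappa)$.

Start from a minimizer $v$ of $\nabla f(0)^\top v$ over $\mathbb B^d$. By smoothness and convexity, $f(v)-f^\star\le\tau/2$. Apply Section 6.2 with $E=\tau,\tau/2,\tau/4,\dots$ for as long as $E>\epsilon$. In either of its two cases, the phase with parameter $E$ costs

$$O\big(\min\{T,\sqrt{\tau/E}\}\log\kappa\big)=O\big(Q_p(\tau/E,M)\log^2\kappa\big)$$

values and gradients, all at points of $\mathbb B^d$. Halving the first argument of $Q_p$ multiplies it by at most $2^{-1/5}$. The costs therefore sum to $O(Q_p(\kappa,M)\log^2\kappa)$. ∎

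*Proof of Corollary 1.5.* We have $Q_1(\epsilon^{-2},\epsilon^{-1})=\Theta(\epsilon^{-4/5})$, so the rate follows from Theorems 1.3 and 1.4. For small $\epsilon$, the lower bound uses the functions of Section 4, whose Lipschitz constant on the ball is at most $\epsilon M=1$. By (1), their Hessians are $\epsilon^{-2}$-Lipschitz. ∎

## References

[Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[BN89] R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 1989.

[CHJ+22] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. *NeurIPS*, 2022.

[CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

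[CJJS24] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[KOS25] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[KS24] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.

[LZX+23] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

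[Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[WF26] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
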